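# Identifying self-driven graph Volterra models from their equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive graph Volterra models (AGVMs) explain each nodal signal through a polynomial in the signals of its neighbors. Without exogenous inputs or noise, the only data are the equilibria of the network, which can be neither designed nor assumed independent. This paper shows that a few of them determine the network. The results concern exact data, strongly connected networks that have the stated number of distinct equilibria, and all kernel values outside a set of measure zero. For a logistic AGVM with $E$ kernels, the values of *one node* at any $E+1$ equilibria determine the number of nodes, the graph and every kernel. Uniqueness holds among all logistic models with at most $E$ kernels, up to relabeling and complementing hidden nodes, and $E$ values never suffice. If all nodes are observed and each has at most $K$ kernels, any $K+1$ equilibria suffice, whatever the size and order of the model. For the original polynomial AGVM, $K+1$ fully observed equilibria single out the true equations as the sparsest nondegenerate system, provided that the interactions are multilinear and hierarchical and satisfy a disjoint-loop condition.

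**Keywords:** Higher-order interactions, Volterra series, Graph inference, Hidden nodes, Multistability

## 1 Introduction

Many networks can only be watched at rest. A regulatory circuit or an associative memory settles into one of several steady states, and an observer records these states, often at a few nodes only. Whether such records reveal the interactions is a basic question in topology inference. For a linear structural equation model without inputs they do not, since such a model has at most one isolated equilibrium.

Higher-order interactions change the picture. Yang, Coutino, Leus and Giannakis [1] introduced the AGVM to capture them, building on [2]; see [3] for a later estimator. They asked when a purely self-driven AGVM is identifiable and gave a Kruskal-rank condition, following the linear theory in [4]. Section 2 shows that data generated by the model cannot meet this condition. The question thus remains open, even when every node is observed.

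Existing guarantees rely on richer data. Network identifiability theory uses external excitation, usually with a known topology [5–7]. Reconstruction from steady states has been studied numerically under perturbations [8], and results on observing a single node mainly use trajectories [9, 10]. The closest results on hidden nodes are those of Fefferman [11] and of Vlačić and Bölcskei [12], who identify feedforward sigmoid networks from the entire input–output map. For an analytic model with $E$ parameters, $2E+1$ generic experiments can replace that map [13, 14]. These arguments do not apply to a self-driven network. It has no input–output map, and its samples are selected by the unknown parameters themselves.

This paper establishes identifiability from equilibria alone, for strongly connected networks with generic kernels. The main result, Theorem 3, recovers an entire logistic AGVM from $E+1$ steady-state values of one node, among models with at most $E$ kernels. It rests on Theorem 2, by which distinct equilibria are algebraically independent. Theorem 1 treats the polynomial model of [1] under additional graph conditions. To our knowledge, these are the first identifiability guarantees for either model that use no inputs, noise or transients.

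Several tools are borrowed. The logistic proofs use the Ax–Schanuel theorem [15], the predimension method of Hrushovski [16] as developed for exponentials in [17], and a comparison of complex poles in the spirit of [11]. The polynomial proof uses Esterov's monodromy theorem [18] and the uniform position argument of Harris [19].

*Paper outline.* Section 2 recalls the background, and Sect. 3 defines the models. Section 4 states the guarantees, Sect. 5 gives networks to which they apply, and Sect. 6 concludes. Proofs are in the Appendix.

*Notation.* We write $x^\alpha=\prod_jx_j^{\alpha_j}$, $e_j$ for a unit vector and $\mathbf 1$ for the all-ones vector. The logistic function $\sigma(z)=1/(1+e^{-z})$ acts entrywise. Transcendence degree is denoted by $\operatorname{td}$ and is taken over $\mathbb R$ unless stated otherwise.

## 2 Preliminaries

The second-order self-driven AGVM of [1] is

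$$X^{(1)}=H^{(1)}X^{(1)}+H^{(2)}X^{(2)},\tag{1}$$

where $X^{(1)}$ holds the nodal signals, $X^{(2)}$ their pairwise products, and $H^{(1)}$ has zero diagonal. Suppose the rows of $H^{(1)}$ and $H^{(2)}$ have at most $k_1$ and $k_2$ nonzero entries, with $k_1+k_2\ge1$. Theorem 2 of [1] requires $[X^{(1)\top}\ X^{(2)\top}]$ to have Kruskal rank at least $2(k_1+k_2)$. However, each row of (1) is a linear dependence among at most $k_1+k_2+1$ of these columns. The Kruskal rank is therefore at most $k_1+k_2$, and a different argument is needed.

We will use two published results.

**Fact 1** (Ax [15, Theorem 3]) *Let $\Delta$ be a set of derivations of a field of characteristic zero, with field of constants $C$. Let $y_1,\dots,y_n$ be $\mathbb Q$-linearly independent modulo $C$. Let $w_1,\dots,w_n$ be nonzero and satisfy $\partial w_m=w_m\partial y_m$ for all $\partial\in\Delta$. Then $\operatorname{td}_C C(y,w)\ge n+\operatorname{rank}(\partial y_m)_{\partial,m}$.*

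**Fact 2** (Esterov [18, Theorem 1.5]) *Let $\mathcal A_1,\dots,\mathcal A_N\subset\mathbb Z^N$ be finite sets that contain $0$ and together generate $\mathbb Z^N$. Suppose any $m$ of them, $0<m<N$, span a space of dimension greater than $m$. Then the monodromy group of the roots in $(\mathbb C\setminus0)^N$ of the general polynomial system with these supports is the full symmetric group.*

## 3 Self-driven higher-order interactions in graphs

A model has nodes $\mathcal V=\{1,\dots,N\}$. Node $i$ has a finite *support* $\mathcal S_i\subset\mathbb N^N$ containing $0$, and a Volterra expansion

$$\varphi_i(x)=\sum_{\alpha\in\mathcal S_i}h_{i\alpha}x^\alpha .\tag{2}$$

The real numbers $h_{i\alpha}$ are the *kernels*, and $h_{i0}$ is the *bias*. Put $K_i=|\mathcal S_i|$ and $K=\max_iK_i$. The *size* of the model is $E=\sum_iK_i$, so biases are always counted. There is an edge $j\to i$ if $x_j$ occurs in a monomial of $\mathcal S_i$, and $\mathcal N_i$ denotes the set of parents of $i$.

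An *equilibrium* of the *polynomial AGVM* is a solution of

$$x=\varphi(x).\tag{3}$$

An equilibrium of the *logistic AGVM* is a solution of

$$x=\sigma(z),\qquad z=\varphi(x).\tag{4}$$

Equation (3) extends (1) to any order. Equation (4) is the deterministic, mean-field form of the link prediction model in [1, Sect. 5.2]. Its first-order case describes the steady states of a graded-response Hopfield network [20], without symmetry of the weights.

Since $\sigma(-z)=1-\sigma(z)$, a node of (4) can be *complemented*: replace $x_l$ by $1-x_l$ everywhere and $\varphi_l$ by $-\varphi_l$. This changes neither the graph nor the maximal monomials of any $\varphi_i$, and it is invisible at the other nodes.

**Definition 1** Two logistic models with marked nodes are *equivalent* if one is obtained from the other by complementing some unmarked nodes and relabeling the nodes, with the marked nodes corresponding.

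## 4 Identifiability from equilibria

Throughout, the supports of the true model are arbitrary but fixed, and "almost every" refers to Lebesgue measure on the kernels $h\in\mathbb R^E$. Competing models need not be generic or satisfy any of the assumptions below.

**A. 1** The graph is strongly connected and $N\ge2$.

The polynomial model needs a definition and two more assumptions.

**Definition 2** A set $\mathcal L\subseteq\mathcal V$ is a *nonlinear loop* if it has a node $v$ with two properties. Every node of $\mathcal L$ is reachable from $v$ within $\mathcal L$, and $\mathcal S_v$ contains a monomial of degree at least two whose variables all lie in $\mathcal L$.

**A. 2** The monomials of $\mathcal S_i$ are multilinear and do not contain $x_i$. Moreover, $e_j\in\mathcal S_i$ for each $j\in\mathcal N_i$.

**A. 3** For all $i\ne j$ there is a node $k\in\mathcal N_j\cup\{j\}$, not in $\mathcal N_i\cup\{i\}$, such that the nodes of $\mathcal N_i\cup\{k\}$ lie in pairwise disjoint nonlinear loops, one in each.

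Assumption A. 2 corresponds to the constraints imposed in [1, Sect. 5.1]. Assumption A. 3 resembles the disjoint-path conditions of [5], with feedback loops taking the place of external instruments.

**Theorem 1** *Let A. 1–A. 3 hold, and let the kernels be algebraically independent over $\mathbb Q$, as is true for almost every $h$. Let $x(1),\dots,x(T)$ be distinct equilibria of (3), with $T\ge K+1$. Suppose that polynomials $g_1,\dots,g_N$ of any degree vanish at these points and have a nonsingular Jacobian at $x(1)$. Then they have at least $E+N$ terms in total. Equality holds only if they are the polynomials $x_i-\varphi_i$, up to order and multiplication by scalars and monomials.*

*Proof* See Appendix. □

If every parent of $i$ also takes part in a higher-order term of $\varphi_i$, then $x_i$ is the only variable that occurs in $x_i-\varphi_i$ in a linear term alone. The equations then also determine all edge directions. With fewer than $K$ equilibria, the kernels are undetermined even when the supports are known.

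For the logistic model, strong connectivity is enough. Higher powers and self-loops are allowed.

**Theorem 2** *Let A. 1 hold. For almost every $h$, and any distinct equilibria $x(1),\dots,x(T)$ of (4), the $E+NT$ numbers $h_{i\alpha}$ and $x_i(t)$ are algebraically independent over $\mathbb Q$. Consequently:*

*(a) If $T\ge K_i+1$, then $\varphi_i$ is the only polynomial with at most $K_i$ terms, of any degree, that maps $x(t)$ to $\sigma^{-1}(x_i(t))$ for all $t$.*

*(b) If $T\le K_i$, then every set of $K_i$ monomials supports such a polynomial.*

*Proof* See Appendix. □

The equilibria are thus as informative as generic designed inputs, although the network chooses them. In particular, every matrix of distinct monomials evaluated at them has the largest possible Kruskal rank.

Our main result dispenses with all sensors but one.

**Theorem 3** *Let A. 1 hold and let $o\in\mathcal V$. For almost every $h$ the following is true. Let $x(1),\dots,x(T)$ be any distinct equilibria of (4), with $T\ge E+1$. Consider any logistic model of size at most $E$, with any number of nodes and any supports. Suppose it has a node $o'$ and equilibria $x'(1),\dots,x'(T)$ such that*

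$$x'_{o'}(t)=x_o(t),\qquad t=1,\dots,T.$$

*Then it is equivalent to the true model, with marked nodes $o'$ and $o$, and the equivalence maps each $x(t)$ to $x'(t)$.*

*Proof* See Appendix. □

The smallest logistic model consistent with $E+1$ scalar readings is therefore the true network, and it also returns the unobserved states. Neither $N$ nor $E$ has to be known in advance.

The count is optimal. Any $E$ distinct readings are equilibria of a one-node model of size $E$, obtained by interpolating $\sigma^{-1}$ with a polynomial of degree at most $E-1$. The logistic link is also essential to the conclusion: in (3), rescaling a hidden node gives a continuum of models with the same readings.

## 5 Applications

This section checks that the required equilibria exist for nonempty open sets of kernels.

### 5.1 Topology identification in simplicial networks

Consider an undirected simplicial complex. Give each node a bias, a linear term for each incident edge, and a bilinear term for each incident triangle. Then A. 2 holds, and any connected node set containing a triangle is a nonlinear loop.

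For example, A. 3 holds for the triangular lattice on a sufficiently large torus. Follow the six lattice rays from the neighbors of $i$ for a few steps and end each in a triangle. Every $j\neq i$ has a node $k$ in its closed neighborhood that lies off these rays, and a seventh disjoint triangle can be placed at $k$. Here $K=13$, so 14 equilibria identify the network at any such size.

In general, Step 2 in the proof of Theorem 1 gives an open set of kernels with at least $2^{|\mathcal N_i|+1}\ge2K_i$ real equilibria. Hence A. 1–A. 3 always allow $T\ge K+1$.

### 5.2 Link recovery from a single node

Suppose the first-order terms of a logistic model contain $m$ vertex-disjoint cycles. On these cycles set $\varphi_i=8(x_{p(i)}-\tfrac12)$, where $p(i)$ precedes $i$, and elsewhere set $\varphi_i=0$. The scalar map $y\mapsto\sigma(8(y-\frac12))$ has two fixed points with slope in $(0,1)$. The network therefore has $2^m$ asymptotically stable equilibria under $x\leftarrow\sigma(\varphi(x))$, and they persist when all kernels are perturbed.

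Thus $m\ge\log_2(E+1)$ cycles supply enough *stable* states for Theorem 3 on an open set of kernels. A large connected undirected network of bounded degree and order, with linear terms on its edges, meets this requirement: every edge of a matching is a cycle of length two.

## 6 Conclusions

For strongly connected networks with generic kernels, multistability can replace excitation. A logistic AGVM is determined by $K+1$ complete equilibria, or, among models of no larger size, by $E+1$ readings at one node. Polynomial AGVMs obey the first count under A. 2 and A. 3. These are identifiability results for exact data. They provide no noise bounds or efficient estimator, and they do not cover tied kernels such as symmetric weights. These questions remain open.

## Appendix

### Proof of Theorem 1

Put $f_i=x_i-\varphi_i$, and let $\mathcal Z\subset\mathbb C^N$ be the set of common zeros. Write $h_i$ for the kernels of node $i$ and $h^+$ for all kernels other than biases. For a set $\mathcal B$ of exponents, let $L(\mathcal B)$ be the space of functions on $\mathcal Z$ spanned by the corresponding monomials.

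*Step 1: short relations extend to all zeros.* For $y\in\mathcal Z$, the biases lie in $\mathbb Q(h^+,y)$. Counting transcendence degrees over $\mathbb Q$ shows that the coordinates of $y$ are algebraically independent over $\mathbb Q(h^+)$ and algebraic over $\mathbb Q(h)$. In particular they are nonzero. The Jacobian determinant of $f$ is a polynomial in $(h^+,x)$ that equals $1$ at $h^+=0$, so it does not vanish at $y$. Hence $\mathcal Z$ is finite. The same count shows that $(y_l)_{l\ne i}$ is algebraically independent over $\mathbb Q(h_i)$.

The sets $\mathcal S_i\cup\{e_i\}$ satisfy Fact 2, because by A. 1 every nonempty proper node set has a parent outside it, which occurs linearly by A. 2. The Galois group over $\mathbb Q(h)$ contains the monodromy group, so it induces every permutation of $\mathcal Z$. Therefore, if the matrix $(y^\beta)_{y\in\mathcal Z,\beta\in\mathcal B}$ has rank $r$, any $r$ of its rows are independent.

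Suppose a nonzero polynomial with support $\mathcal B$, $|\mathcal B|\le T$, vanishes at $T$ points of $\mathcal Z$. Then $r<T$, these $T$ rows span all rows, and the polynomial vanishes on $\mathcal Z$.

*Step 2: independent monomials.* For $i,k$ as in A. 3, we claim that the multilinear monomials in the variables $\mathcal N_i\cup\{k\}$ are linearly independent on $\mathcal Z$.

Specialize the kernels as follows. In each loop, the root obeys $x_v=x^\alpha$, with $\alpha$ as in Definition 2. Every other node of the loop copies its parent in a spanning tree rooted at $v$. Nodes outside the loops are set to zero. Each loop can then be identically $0$ or identically $1$. These solutions are nondegenerate, since the Jacobian determinant of a loop is $1$ or $1-|\alpha|$.

Their projections onto $\mathcal N_i\cup\{k\}$ fill the Boolean cube, on which multilinear monomials are independent. The solutions and this independence persist for nearby kernels, including algebraically independent ones. Any two algebraically independent kernel vectors are conjugate under an automorphism of $\mathbb C$, which proves the claim. In particular, $\dim L(\mathcal S_i)=K_i$.

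*Step 3: minimal relations.* Let $g\ne0$ vanish on $\mathcal Z$ and have inclusion-minimal support $\mathcal B$ among such polynomials. Divide out any common monomial factor and normalize one coefficient to $1$. Then $g$ is unique, so its coefficients lie in $\mathbb Q(h)$, and $\dim L(\mathcal B)=|\mathcal B|-1$.

Define functions $u_j$ on $\mathcal Z$ by $\nabla g=\sum_ju_j\nabla f_j$. By Galois transitivity, each $u_j$ vanishes everywhere or nowhere. Extend $\partial=\partial/\partial h_{j\alpha}$ to the algebraic closure of $\mathbb Q(h)$. Differentiating $f_l(y)=0$ gives $\nabla f_l(y)\cdot\partial y=\delta_{lj}y^\alpha$. Differentiating $g(y)=0$ then gives

$$(\partial g)(y)=-u_j(y)y^\alpha,\qquad\text{so}\qquad u_jL(\mathcal S_j)\subseteq L(\mathcal B).\tag{5}$$

Thus $u_i\ne0$ implies $|\mathcal B|\ge K_i+1$.

Suppose equality holds, so that $L(\mathcal B)=u_iL(\mathcal S_i)$. Assume $u_j\ne0$ for some $j\ne i$, and take $k$ from A. 3. Both $1$ and $x_k$ lie in $L(\mathcal S_j)$; for $k=j$ this uses $x_j=\varphi_j$. By (5), both $u_j/u_i$ and $x_ku_j/u_i$ lie in $L(\mathcal S_i)$, contradicting Step 2.

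Hence $u_j=0$ for $j\neq i$. By (5), the derivatives of $g$ with respect to $h_j$ vanish on $\mathcal Z$. They have smaller support, so they are zero, and $g\in\mathbb Q(h_i)[x]$. By Step 1, $g=uf_i$ for a polynomial $u$, and $u_i=u$ on $\mathcal Z$.

Let a bar denote substitution of $\varphi_i$ for $x_i$. Step 1 and (5) give $\overline{\partial g}=-\bar ux^\alpha$ for $\partial=\partial/\partial h_{i\alpha}$. Comparing dimensions,

$$\operatorname{span}\{\overline{x^\beta}:\beta\in\mathcal B\}=\bar u\,\operatorname{span}\{x^\alpha:\alpha\in\mathcal S_i\}.$$

The polynomials $\overline{x^\beta}$ have no common factor, because the $x^\beta$ have none and no variable divides $\varphi_i$. So $\bar u$ is constant. Since $\varphi_i$ has maximal degree in the span of $\mathcal S_i$, it follows that $\mathcal B\subseteq\mathcal S_i\cup\{e_i\}$. Hence $g$ is a scalar multiple of $f_i$.

*Step 4: conclusion.* Write $\nabla g_a=\sum_ju_{aj}\nabla f_j$ at $x(1)$. The matrix $(u_{aj})$ is nonsingular, so after reordering every $u_{ii}$ is nonzero. If $g_i$ has more than $T$ terms, it has more than $K_i+1$. Otherwise it vanishes on $\mathcal Z$, and it is a linear combination of minimal relations supported within its support. One of these has $u_i\ne0$. By Step 3, $g_i$ has at least $K_i+1$ terms, with equality only for a scalar and monomial multiple of $f_i$. Summing over $i$ finishes the proof. □

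### Analytic families

Each possible failure of Theorem 3, or of the independence claim in Theorem 2, has one of countably many types. A type specifies $T$ and either the competing supports and marked node or an integer polynomial relation. The failures of a given type form a real-analytic subset of an open set in Euclidean space. Such a set is a countable union of analytic submanifolds [21].

Suppose its projection to the kernels $h$ is not null. By Sard's theorem, the projection is a submersion at some point of one of these submanifolds. It then has an analytic section over a ball $\Omega\subset\mathbb R^E$. It therefore suffices to rule out failures in which all equilibria and all competing kernels are analytic functions of $h\in\Omega$. We call a model together with $T$ such equilibria a *family*.

Let $\mathbb M$ be the field of quotients of analytic functions on $\Omega$. For a finite-dimensional $\mathbb Q$-space $L$ of analytic functions modulo constants, define

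$$\delta(L)=\operatorname{td}\mathbb R(y,e^y:y\in L)-\dim L .$$

Transcendence degree is submodular and dimension is modular, so

$$\delta(L\cap L')+\delta(L+L')\le\delta(L)+\delta(L').$$

Moreover,

$$\operatorname{td}\mathbb R(h,y,e^y:y\in L)\ge E+\dim L.\tag{6}$$

To see this, take a basis of $L$, with Jacobian rank $r$, and append $E-r$ coordinates of $h$ that raise the rank to $E$. Fact 1 gives transcendence degree at least $\dim L+(E-r)+E$. Discarding the exponentials of the appended coordinates loses at most $E-r$.

For a family of size $E'$, let $\Lambda'$ be the $\mathbb Q$-span of its functions $z'_i(t)$ modulo constants. We have $\mathbb R(x')=\mathbb R(e^{z'})$ and $z'\in\mathbb R[h',x']$. Hence

$$\delta(\Lambda')\le\operatorname{td}\mathbb R(h',x')-\dim\Lambda'\le E'.\tag{7}$$

Call the family *free* if the second inequality is an equality. Equivalently, $\operatorname{td}\mathbb R(x')=\dim\Lambda'$ and $h'$ is algebraically independent over $\mathbb R(x')$. By (6), the true family is free.

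**Lemma 1** *In a free family with any graph, let $\mathcal R_i$ be the space of $q\in\mathbb Q^T$ for which $\sum_tq_tz_i(t)$ is constant. Let $\mathcal E_i$ be the span of those $e_s-e_t$ for which $z_i(s)=z_i(t)$ identically.*

*(a) If a rational combination $\sum_{i,t}q_{it}z_i(t)$ is constant, then $\sum_tq_{it}z_i(t)=0$ for each $i$.*

*(b) If $j\to i$, then $\mathcal R_i\subseteq\mathcal E_j\subseteq\mathcal R_j$.*

*Proof* The combination in (a) is linear in the kernels, which are algebraically independent over $\mathbb R(x)$. Hence

$$\sum_tq_{it}x(t)^\alpha=0\qquad\text{for all } i \text{ and } \alpha\in\mathcal S_i.\tag{8}$$

This proves (a). Taking $\alpha=0$ also shows that $\mathbf 1\in\mathcal R_i^\perp$.

Thus $z$ takes values in $\mathcal A=\prod_i\mathcal R_i^\perp$, whose dimension $n$ equals $\operatorname{td}\mathbb R(x)$. Expand $z$ in a basis of $\mathcal A$ consisting of integer vectors, with coefficients $y_1,\dots,y_n$. The $x_i(t)$ are rational functions of the $e^{y_m}$, which must therefore be algebraically independent. So (8) holds at $x=\sigma(\xi)$ for every $\xi\in\mathcal A$.

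Let $q\in\mathcal R_i$, and choose $\alpha\in\mathcal S_i$ with $\alpha_j>0$. Let $a\in\mathcal R_j^\perp$ be the value of $z_j$ at a point where distinct functions $z_j(t)$ take distinct values. Set $\xi_j=a+\lambda\mathbf 1$ and $\xi_l=0$ for $l\ne j$. Then $\sum_tq_t\sigma(a_t+\lambda)^{\alpha_j}=0$ for all $\lambda$. Different real shifts have disjoint complex poles. Hence the $q_t$ sum to zero on each level set of $a$, which means that $q\in\mathcal E_j$. The second inclusion is immediate. □

### Proof of Theorem 2

Consider the true family. By Lemma 1(b) and A. 1, all the spaces $\mathcal R_i$ and $\mathcal E_i$ coincide. If they were nonzero, they would all contain some $e_s-e_t$ with $s\neq t$. Lemma 1(a) would then give $x(s)=x(t)$, which is excluded.

So the $NT$ functions $z_i(t)$ are linearly independent modulo constants. By freeness, **the functions $h_{i\alpha}$ and $x_i(t)$ are algebraically independent over $\mathbb R$.** No nonzero integer polynomial can therefore vanish on the family, which proves the first claim.

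Linearly independent polynomials over $\mathbb Q(h)$, evaluated at algebraically independent points, give a matrix of maximal rank. This proves (b), and (a) for polynomials supported on $\mathcal S_i$. If $|\mathcal B|\le K_i$ and $\mathcal B\ne\mathcal S_i$, then $\varphi_i$ and the monomials of $\mathcal B$ are linearly independent. They remain so on $K_i+1$ equilibria, which proves the rest of (a). □

### Proof of Theorem 3

We work with families, with $T\ge E+1$, and use the algebraic independence just proved. Put $\mathbb F=\mathbb R(h,x)$, and let $\Lambda$ be the span of the $z_i(t)$. Define

$$D_{il}(x)=x_l(1-x_l)\frac{\partial\varphi_i}{\partial x_l},\qquad \mathcal F_i=\{x^\alpha:\alpha\in\mathcal S_i\}\cup\{D_{il}:l\in\mathcal N_i\setminus\{o\}\}.$$

The monomials of $\mathcal S_i$ and all the $D_{il}$, $l\in\mathcal N_i$, are linearly independent. Indeed, among them only $D_{il}$ has higher degree in $x_l$ than $\varphi_i$. Every node has at least two kernels, so

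$$|\mathcal F_i|\le K_i+N-1\le E-1\le T-2.$$

**Lemma 2** *Evaluate $\mathcal F_i$ at $x(s)$, for $s$ in a set of at least $T-1$ samples. The resulting columns are independent, even after one sample is deleted. If polynomials $g_s\in\mathbb R(h)[x]$ are such that $(g_s(x(s)))_s$ lies in the span of these columns over $\mathbb M$, then all $g_s$ are equal.*

*Proof* The first claim follows from algebraic independence and the bound on $|\mathcal F_i|$. For the second, let $g$ be the unique interpolating combination of $\mathcal F_i$. Its coefficients are determined by the samples other than $s$, so they lie in the field generated by $h$ and those samples. The point $x(s)$ is algebraically independent over this field. Hence $g(x(s))=g_s(x(s))$ forces $g=g_s$. □

We will use $\mathbb R$-linear field derivations $\partial$ that need not obey the chain rule for the exponential. Write $\dot y=\partial(e^y)/e^y$. This expression is $\mathbb Q$-linear in $y$ and vanishes on constants. Since $x_l(s)$ is a rational function of $e^{z_l(s)}$, the equation $z=\varphi(x)$ gives

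$$\partial z_i(s)=\sum_lD_{il}(x(s))\,\dot z_l(s)+\sum_{\alpha\in\mathcal S_i}(\partial h_{i\alpha})\,x(s)^\alpha .\tag{9}$$

We abbreviate this as $\partial z=D\dot z+X\partial h$. The image $\mathcal X\subseteq\mathbb F^{N\times T}$ of $X$ has dimension $E$ and contains $\mathbb F^N\otimes\mathbf 1$.

**Lemma 3** *We have $\delta(\Lambda)=E$. If a subspace $R\subseteq\Lambda$ contains $z_o(1),\dots,z_o(T)$, then $\delta(R)\ge E$. In case of equality, $R$ contains all differences $z_i(s)-z_i(t)$.*

*Proof* Identify $\Lambda$ with $\mathbb Q^{N\times T}$. Let $W=R^\perp$, with spans taken over $\mathbb F$.

Derivations of $\mathbb F$ correspond to arbitrary choices of $(\partial h,\dot z)$. Such a derivation kills $q\cdot z$ and $e^{q\cdot z}$ for all integer $q\in R$ exactly when $\dot z\in W$ and $D\dot z+X\partial h\in W$. The dimension of this space of derivations is the transcendence degree of $\mathbb F$ over the field generated by those elements. Rank–nullity therefore gives

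$$\delta(R)=\dim(W+DW+\mathcal X)-\dim W.\tag{10}$$

In particular, $\delta(\Lambda)=E$.

Among the subspaces containing all $z_o(t)$, the minimizers of $\delta$ are closed under intersection, by submodularity. Let $R^*$ be the smallest minimizer, so that $\delta(R^*)\le E$. Permutations of the samples are automorphisms of $\mathbb F$ and preserve $\delta$, hence they preserve $R^*$. The representation $\mathbf 1^\perp$ of the symmetric group is nontrivial and absolutely irreducible. Therefore

$$W=(R^*)^\perp=(U_0\otimes\mathbf 1)\oplus(U_1\otimes\mathbf 1^\perp),$$

where $U_0,U_1\subseteq\mathbb Q^N$ consist of vectors vanishing at $o$.

Suppose $U_1\ne0$. By A. 1, there are an edge $j\to i$ and a vector $v\in U_1$ such that $v_j\neq0$, while all of $U_1$ vanishes at $i$. Then $g=\sum_lv_lD_{il}$ is a nonzero polynomial. The restriction of $DW+\mathcal X$ to node $i$ contains $\mathbf 1$ and all vectors $(a_tg(x(t)))_t$ with $\sum_ta_t=0$. These span $\mathbb F^T$, because $\sum_t1/g(x(t))$ is a nonzero rational function, as one sees by equating the samples.

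Now restrict all spaces in (10) to the nodes $i$ and $o$. If $i=o$, then $W$ restricts to zero and $DW+\mathcal X$ to a space of dimension $T$. If $i\ne o$, then $W$ restricts to dimension at most $1$. In that case $DW+\mathcal X$ restricts to dimension at least $T+1$, since it also contains $e_o\otimes\mathbf 1$. Either way $\delta(R^*)\ge T>E$, a contradiction.

So $U_1=0$, and $R^*$ contains all differences. Now $W\subseteq\mathcal X$. By Lemma 2, and because every node has a child, $D$ maps $W$ injectively into $\mathbb F^{N\times T}/\mathcal X$. Hence (10) gives $\delta(R^*)=E$. Every minimizer contains $R^*$, which proves the lemma. □

Now consider a competing family of size $E'\le E$. Denote its marked node also by $o$.

*Step 1: the competitor is free.* The kernels $h$ lie in $\mathbb R(x,z)$, by linear interpolation. So (6) gives $\delta(\Lambda+\Lambda')\ge E$. The space $\Lambda\cap\Lambda'$ contains all $z_o(t)$. Lemma 3, submodularity and (7) yield

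$$E\le\delta(\Lambda\cap\Lambda')\le\delta(\Lambda)+\delta(\Lambda')-\delta(\Lambda+\Lambda')\le\delta(\Lambda')\le E'.\tag{11}$$

Thus no competing family has size below $E$, and ours is free. By Lemma 3, $\Lambda'$ contains all differences $z_i(s)-z_i(t)$. We can therefore write

$$z_i(s)=\sum_{k,t}Q_{is,kt}\,z'_k(t)+c_{is}+b_i,\tag{12}$$

with rational $Q$, real constants $c_{is}$ and analytic functions $b_i$. For $i=o$, we take (12) to be $z_o(s)=z'_o(s)$.

*Step 2: the samples decouple.* Let $\mathcal G$ be the set of competing nodes with $\mathcal R'_k=0$, in the notation of Lemma 1. It contains $o$, and by Lemma 1(b) it contains the children of its members. By freeness and Lemma 1(a), the kernels $h'$ and the $x'_k(t)$, $k\in\mathcal G$, are algebraically independent over $\mathbb R(x'_{\mathcal G^c})$.

For $k\in\mathcal G$ we can thus define two kinds of derivations and extend them to $\mathbb M$:

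- $\partial_{kt}$ kills $h'$ and all of $x'$ except $x'_k(t)$, and has $\dot z'_k(t)=1$;
- $\partial_k$ kills $x'$ and all of $h'$ except $h'_{k0}$, which it maps to $1$.

For $\partial=\partial_{kt}$, the array $\partial z'$ is supported on $\mathcal G\times\{t\}$. So (12) gives

$$\dot z_l(s)=Q_{ls,kt}+\dot b_l,\qquad \partial z_i(s)=\sum_{k'\in\mathcal G}Q_{is,k't}\,\partial z'_{k'}(t)+\partial b_i .$$

Call node $i$ *aligned* if, for all $k\in\mathcal G$ and all $t$, the entry $Q_{is,kt}$ is the same for all $s\ne t$. Node $o$ is aligned.

If $i$ is aligned, then $\partial z_i(s)$ does not depend on $s\ne t$. Also $\dot z_o(s)=0$ for $s\ne t$. By (9), the vector with entries $\sum_{l\ne o}Q_{ls,kt}D_{il}(x(s))$, $s\ne t$, lies in the column span of $\mathcal F_i$. Lemma 2 and the independence of the $D_{il}$ show that the parents of $i$ are aligned. By A. 1, all nodes are aligned.

Absorb the terms common to all $s$ into $b_i$; this leaves $b_o=0$. Then (12) becomes

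$$z(s)=P(s)\,z'_{\mathcal G}(s)+\eta(s)+b.$$

Here $P(s)$ is a rational matrix whose row $o$ is $e_o^\top$. Each entry of $\eta(s)$ is a constant plus a rational combination of the $z'_l(t)$ with $l\notin\mathcal G$.

Next apply $\partial_k$. It gives $\dot z_l(s)=\dot b_l$ and $\partial z_i(s)=P_{ik}(s)+\partial b_i$. By (9) and Lemma 2, $P_{ik}(s)$ does not depend on $s$. Thus

$$z(s)=P\,z'_{\mathcal G}(s)+\eta(s)+b\qquad\text{for all }s.\tag{13}$$

*Step 3: $P$ has rank $N$.* Fix $t$ and let $\partial=\partial_{kt}$. For $s\ne t$, equations (9) and (13) give

$$\partial b_i=\sum_{l\ne o}D_{il}(x(s))\,\dot b_l+\sum_\alpha(\partial h_{i\alpha})\,x(s)^\alpha .$$

By Lemma 2, and since every node has a child,

$$\dot b=0,\qquad\partial h_{i\alpha}=0\ \ (\alpha\ne0),\qquad\partial(h_{i0}-b_i)=0.\tag{14}$$

For $s=t$, equation (9) now reads $D(x(t))Pe_k=P\,\partial z'_{\mathcal G}(t)$.

Let $U\subseteq\mathbb Q^N$ be the image of $P$, which is nonzero. We have shown that $\sum_i\ell_i\sum_lv_lD_{il}=0$ for all $\ell\in U^\perp$ and $v\in U$. Different indices $i$ involve different kernels, and the $D_{il}$ are independent for fixed $i$. So no edge leads from the support $\mathcal J$ of $U$ into the support $\mathcal I$ of $U^\perp$.

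Since $\mathcal I\cup\mathcal J=\mathcal V$, every parent of a node in $\mathcal I$ lies in $\mathcal I\setminus\mathcal J$. If $\mathcal I$ were nonempty, A. 1 would force $\mathcal J=\emptyset$. Hence $U^\perp=0$, and $P$ has rank $N$.

*Step 4: an identity between functions.* Put $w=\eta(t)+b$. Let $\mathbb K\subset\mathbb M$ be the common field of constants of the $\partial_{kt}$, $k\in\mathcal G$. It contains $h'$ and $x'_{\mathcal G^c}(t)$. By (14), it also contains $e^{w_i}$, $h_{i0}-w_i$, and all $h_{i\alpha}$ with $\alpha\ne0$.

Let $m$ be a common denominator of $P$, and put $y_k=e^{z'_k(t)/m}$. Distinct monomials in the $y_k$ are joint eigenvectors of the $\partial_{kt}$ with distinct eigenvalues. Hence the $y_k$ are algebraically independent over $\mathbb K$.

By (13), the equation $\varphi(x(t))-w=P\varphi'_{\mathcal G}(x'(t))$ is a rational relation among the $y_k$. Its coefficients are analytic functions in $\mathbb K$, so it holds identically in $y$. At every point of $\Omega$ we obtain

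$$\varphi\big(\sigma(P\xi+w)\big)-w=P\,\varphi'_{\mathcal G}\big(\sigma(\xi),x'_{\mathcal G^c}(t)\big)\qquad\text{for all }\xi\in\mathbb R^{\mathcal G}.\tag{15}$$

*Step 5: matching poles.* Take a point of $\Omega$ at which no true kernel vanishes, and continue (15) to $\mathbb C^{\mathcal G}$. The poles of $\sigma$ form the set $\Pi=\pi\sqrt{-1}\,(2\mathbb Z+1)$.

The matrix $P$ is onto, and every variable occurs in $\varphi$. So the vector on the left of (15) has poles exactly along the hyperplanes $(P\xi)_l+w_l\in\Pi$, $l\in\mathcal V$. The right side has poles only along hyperplanes $\xi_k\in\Pi$, and it has period $2\pi\sqrt{-1}$ in each $\xi_k$.

Hence row $l$ of $P$ has a single nonzero entry $p_l$, in some column $\kappa(l)$. The map $\kappa$ is injective because $P$ has rank $N$. Furthermore, the set $(\Pi-w_l)/p_l$ is contained in $\Pi$ and is invariant under this period, so it equals $\Pi$. As $w_l$ is real, this gives $w_l=0$ and $p_l=\pm1$.

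The argument applies to every $t$ and on a dense subset of $\Omega$. Therefore

$$z_l(t)=p_l\,z'_{\kappa(l)}(t)\qquad\text{for all } l,t,\qquad \kappa(o)=o,\quad p_o=1.$$

*Step 6: there are no other nodes.* Freeze all competing nodes outside $\kappa(\mathcal V)$ at their values in $x'(1)$. This produces a model on $\kappa(\mathcal V)$ of size at most $\sum_{k\in\kappa(\mathcal V)}K'_k$, with analytic kernels. By (15) with $t=1$, it is the true model, relabeled by $\kappa$ and with the nodes having $p_l=-1$ complemented.

It is therefore itself a competing family, and by (11) its size is at least $E$. Every deleted node would carry at least one kernel, and $E'\le E$. So no node was deleted. The competitor is equivalent to the true model, and its equilibria correspond to the true ones. This contradicts the assumed failure. □
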